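# Counterfactual Frequency Intervention for Identifying Linear Models with Infinitely Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear mixtures of independent sources underlie independent component analysis and causal discovery with hidden confounders. They are identifiable because of the uniqueness theorem of Kagan, Linnik and Rao, which, like the related characterization of Heyde, covers only finitely many sources. In this paper, we determine when these two theorems survive for infinitely many. First, we show that both can fail, even with exponential tails and with mixing directions confined to arbitrarily short arcs. Second, we show that both hold under a log-log condition on the observed characteristic function, and that this condition is sharp. For a regular weight $\Omega$, the bound $\log(1/|\varphi(t)|)\le Ce^{\Omega(|t|)}$ guarantees identifiability if and only if $\int_1^\infty\Omega(r)r^{-2}dr<\infty$. The proof uses a step in the frequency space that resembles the counterfactual intervention of Deng and Jia in the input space. Finally, a model with finitely many sources is identifiable among all infinite models, with no condition at all.

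## 1 Introduction

Many latent variable models write an observed vector as $X=\sum_j v_jS_j$, with independent sources $S_j$ and unknown mixing vectors $v_j$. When the sum is finite, the law of $X$ determines the direction of every non-Gaussian source, even if the sources outnumber the observed coordinates [11, 15]. Overcomplete independent component analysis (ICA) [4] and linear non-Gaussian causal discovery with hidden variables [8] both rest on this fact. Yet two measured quantities may well share an unlimited number of weak common causes, so it matters whether finiteness is needed.

For the Darmois–Skitovich theorem [1, 17], the passage to infinite sums was posed by Linnik (see [5]) and studied by Ramachandran [14] and Ibragimov [9, 10]. In that problem, an infinite model is compared with one having independent coordinates. We know of no published result that compares two infinite models, nor of an infinite version of Heyde's theorem [7].

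Our approach has a loose parallel in out-of-distribution generalization. To learn whether a linear feature is causal, Deng and Jia [2] drive it to the extreme values $\pm M$, hold the orthogonal coordinates fixed, and observe what stays unchanged. Features found to be spurious are then filtered out. Our interventions act on the argument of the characteristic function.

**Contributions.** We construct a random vector with two infinite representations that share no direction and contain no Gaussian source. This refutes the infinite versions of both the uniqueness theorem and Heyde's theorem. We then prove both under a log-log condition, with no restriction on the mixing vectors, and the counterexamples show that the condition is sharp. Finally, we prove that non-uniqueness requires both representations to be infinite.

Section 2 states the problem and Section 3 our assumptions. Section 4 presents the failures and Section 5 the guarantees. Sections 6 and 7 discuss related works and limitations. The longer proofs are in the appendix.

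## 2 Linear structures: background and formulations

### 2.1 Formulations of identifiability

**Definition 1 (Linear structure).** A linear structure of a random vector $X\in\mathbb R^d$, $d\ge2$, is a finite or countable family of unit vectors $v_j$ and independent real random variables $S_j$ such that $\sum_jv_jS_j$ converges almost surely and has the law of $X$ up to a shift. Its *direction set* is
$$\mathcal N=\{\mathbb Rv_j: S_j\text{ is not Gaussian}\}.$$
Constants count as Gaussian, and the $v_j$ may be parallel.

**Definition 2 (Identifiability).** $X$ is identifiable if all its linear structures have the same direction set.

Let $\varphi$ and $f_j$ be the characteristic functions of $X$ and $S_j$. We call $G=\log(1/|\varphi|)$ and $g_j=\log(1/|f_j|)$ their *exponents*. They take values in $[0,\infty]$ and satisfy
$$G(t)=\sum_jg_j(v_j\cdot t).\tag{1}$$

### 2.2 Background on finite structures

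**Theorem 1 (Uniqueness [11, Chapter 10]).** Two finite linear structures of the same vector have the same direction set.

**Theorem 2 (Heyde [7]).** Let $L_1=\sum_ja_jS_j$ and $L_2=\sum_jb_jS_j$ be finite sums of independent variables, with $a_jb_j\ne0$ and $b_i/a_i+b_j/a_j\ne0$ for all $i,j$. If the conditional law of $L_2$ given $L_1$ is symmetric, then every $S_j$ is Gaussian.

The *infinite Heyde statement* is Theorem 2 for almost surely convergent series. It holds whenever $(L_1,L_2)$ is identifiable. Indeed, the symmetry says that $(L_1,L_2)$ and $(L_1,-L_2)$ have the same law. These two structures have no line in common, so their direction sets can agree only if both are empty.

## 3 Linear structures: assumptions and identifiability

### 3.1 Assumptions about the observed distribution

**Assumption 1 (Log-log condition).** The function $\Gamma(r)=\int_{|t|\le r}G(t)\,dt$ satisfies
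$$\int_1^\infty\frac{\log^+\Gamma(r)}{r^2}\,dr<\infty .$$

This condition involves only the law of $X$, and it allows $\varphi$ to have zeros. It holds for every infinitely divisible $X$, since then $G(t)=O(1+|t|^2)$. It also follows from a tail condition that covers all bounded and sub-Gaussian vectors.

**Assumption 2 (Light tails).** For some $\epsilon>0$,
$$\mathbb E\exp\big(|X|(\log\log(e^e+|X|))^{1+\epsilon}\big)<\infty.$$

**Proposition 1.** Assumption 2 implies Assumption 1.

### 3.2 Assumptions about the weight

**Definition 3 (Regular weight).** A regular weight is a nondecreasing Lipschitz function $\Omega$ on $[0,\infty)$ such that $\Omega(0)=0$ and $y\mapsto\Omega(e^y)$ is convex for $y\geq0$. It is *divergent* if $\int_1^\infty\Omega(r)r^{-2}dr=\infty$. We write $X\in\mathcal P_\Omega$ if $G(t)\le Ce^{\Omega(|t|)}$ for some $C$ and all $t$.

For example, $r/\log^p(c+r)$ is regular for $p\ge0$ and large $c$. It is divergent exactly when $p\le1$.

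## 4 Failures of the uniqueness theorem & Heyde's theorem

Write $v_\theta=(\cos\theta,\sin\theta)$.

### 4.1 Failure of the uniqueness theorem

**Theorem 3 (Impossibility of guaranteed identification).** Let $\Omega$ be a divergent regular weight and $I\subset(0,\pi/2)$ a nonempty open interval. There is a vector $X\in\mathcal P_\Omega$ in $\mathbb R^2$, with $\mathbb Ee^{c|X|}<\infty$ for some $c>0$, that has two linear structures
$$X\overset d=\sum_{j=1}^\infty v_{\theta_j}S_j\overset d=\sum_{j=1}^\infty v_{\theta_j'}S_j'.$$
All the sources are symmetric and non-Gaussian. All the angles $\theta_1,\theta_1',\theta_2,\theta_2',\dots$ are distinct and lie in $I$.

### 4.2 Failure of Heyde's theorem

**Example 1 (Counter-example).** Take the two families of sources in Theorem 3 to be independent of each other. Let $J(x_1,x_2)=(x_1,-x_2)$ and
$$(L_1,L_2)=\sum_j\big(v_{\theta_j}S_j+Jv_{\theta_j'}S_j'\big).$$
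The characteristic function is $\varphi(t)\varphi(Jt)$, which is invariant under $J$. Thus $L_2$ is conditionally symmetric given $L_1$, and $(L_1,L_2)\in\mathcal P_\Omega$. The coefficient ratios are $\tan\theta_j$ and $-\tan\theta_j'$, and no two of them sum to zero. Nevertheless, no source is Gaussian.

The ratios here can be arbitrarily close to $\pm1$. Boundedness of the ratios and their inverses, which suffices for the Darmois–Skitovich theorem [14], therefore does not help.

### 4.3 Understanding the failures

A polynomial in $v_\theta\cdot t$ can always be rewritten as a finite sum of polynomials in other directions. When $\Omega$ is divergent, polynomials approximate the exponents in a weighted norm. A source can then be turned slightly, and the change repaired by adding arbitrarily small sources to both structures. We turn these new sources as well, and continue until no direction is shared.

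## 5 Counterfactual frequency intervention

To isolate the sources on a line $\mathbb Rv$, we split the frequency $t$ into the coordinate $v\cdot t$ and its orthogonal part. We keep the former at its own scale and spread the latter over a scale $M\to\infty$. In (1), only the sources on $\mathbb Rv$ are unaffected by this intervention.

We carry out the intervention with a band-limited kernel, so that each of the other sources contributes exactly zero once $M$ is large. Assumption 1 provides a kernel that decays fast enough to treat all of them together.

**Theorem 4 (Guarantee of identification).** Every $X$ satisfying Assumption 1 is identifiable.

Theorems 3 and 4, together with Section 2.2 and Example 1, give an exact criterion. For $d>2$, the counterexample is embedded in a plane.

**Corollary 1 (Sharp criterion).** For a regular weight $\Omega$ and any $d\ge2$, the following are equivalent:

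1. $\int_1^\infty\Omega(r)r^{-2}dr<\infty$.
2. Every $X\in\mathcal P_\Omega$ in $\mathbb R^d$ is identifiable.
3. The infinite Heyde statement holds whenever $(L_1,L_2)\in\mathcal P_\Omega$.

When one structure is finite, its directions can be filtered out exactly. We then push an exponential tilt to the edge of its domain, which removes the need for Assumption 1.

**Theorem 5 (Guarantee for finite models).** If some linear structure of $X$ has a finite direction set, then $X$ is identifiable.

**Remark.** Theorems 4 and 5 require no moments and no separation between directions. Theorem 5 contains Theorem 1. Taking its finite structure to be the two coordinate axes also recovers the infinite Darmois–Skitovich theorems of [14, 9], without their conditions on the ratios.

## 6 Related works

### 6.1 Theory of linear structures

**Based on finite sums.** Theorem 1 goes back to Reiersøl [16] and Rao [15] and is developed in [11]. Eriksson and Koivunen [4] brought it to ICA. The usual proof removes one direction at a time by finite differences, and it does not terminate for infinitely many directions.

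**Based on infinite sums.** Ramachandran [14] proved the Darmois–Skitovich theorem when $a_j/b_j$ and $b_j/a_j$ are both bounded, and Ibragimov [9] when one of them is. Vector and group versions appear in [10] and [5]. Gutch and Theis [6] study ICA in Hilbert spaces, where the observation is infinite dimensional and the mixing is invertible.

### 6.2 Methods

**Based on interventions.** Deng and Jia [2] also use an extreme intervention with the orthogonal coordinates held fixed, followed by filtering. We do not use their theorems.

**Based on quasi-analyticity.** The integral in Corollary 1 is the classical logarithmic integral, which governs both band-limited kernels and weighted polynomial approximation [12]. Our counterexample is in the spirit of Wolff's null series of simple fractions [18]. The additional difficulty is that every term must come from a probability law.

**Others.** In Theorem 5, the route from moments to analyticity to growth follows the tradition of [11, 14]. With two directions, the product identity used there is van Dantzig's. Lemma 1 is due to Ostrovskii (see [13]), and its short proof follows Eremenko and Fryntov [3].

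## 7 Conclusion, limitations and future work

We have shown that the uniqueness theorem and Heyde's theorem fail for infinitely many sources, found the exact growth condition that restores them, and proved that finite models are always identifiable.

Our results concern directions. They do not identify the laws of the sources, which need not be unique even in finite models. They are also population statements and give no estimation rates. The criterion is exact in terms of the characteristic function, but in terms of tails a gap remains between the exponential tails of Theorem 3 and Assumption 2.

# Appendix

## A Proofs

### A.1 Preliminary

We use the following classical facts. See [13] for (F1) and (F2), and [12, Chapter IV] for (F3) and (F4).

- **(F1) Cramér.** Independent summands of a Gaussian variable are Gaussian.
- **(F2) Analytic characteristic functions.** If the characteristic function of $S$ extends holomorphically to $|\operatorname{Im}z|<\rho$, then $\mathbb Ee^{izS}$ converges there and equals the extension. If $R=\sup\{\theta:\mathbb Ee^{\theta S}<\infty\}$ lies in $(0,\infty)$, then $\mathbb Ee^{zS}$ is singular at $z=R$.
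- **(F3) Paley–Wiener.** Let $\Omega\ge0$ be nondecreasing with $\int_1^\infty\Omega(r)r^{-2}dr<\infty$, and let $b>0$. There is a nonzero function that is $O(e^{-\Omega(|u|)})$ on $\mathbb R$ and is the Fourier transform of a continuous function supported in $[-b,b]$.
- **(F4) Denjoy–Carleman.** Suppose $|\Phi^{(k)}|\le CB^kM_k$ on an interval for all $k\ge0$, and all these derivatives vanish at one point. If $\int_1^\infty r^{-2}\log\sup_k(r^k/M_k)\,dr=\infty$, then $\Phi=0$.

**Symmetrization.** Given a linear structure, let $X_j$ be $S_j$ minus an independent copy. Its characteristic function is $|f_j|^2$. The three-series theorem, applied to each coordinate of $\sum_jv_jX_j$, gives
$$\sum_j\mathbb E\min(1,X_j^2)<\infty.\tag{2}$$
Hence $\sum_jc_jX_j$ converges almost surely for every bounded sequence $(c_j)$.

**Lemma 1.** Suppose $\mathbb Ee^{zS}=e^{\Psi(z)}$, where $\Psi$ is entire, $\Psi(0)=0$ and $\log^+\max_{|z|\le r}|\Psi|=o(r)$. Then $S$ is Gaussian.

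*Proof.* The function $U(x,y)=\operatorname{Re}\Psi(x+iy)$ satisfies $U(x,y)\le U(x,0)$. For $b>0$, the harmonic function $U(x,y)-U(x,2b-y)$ is nonnegative on $y=0$ and zero on $y=b$. By the Phragmén–Lindelöf principle it is nonnegative in between, so $U_y(x,b)\le0$. Thus $\operatorname{Im}\Psi'=-U_y$ is nonnegative and harmonic in the upper half-plane, and it vanishes on $\mathbb R$. It therefore equals $cy$, and $\Psi$ is quadratic. ∎

### A.2 Proof of Proposition 1

We first show that every nonnegative superharmonic function $U$ on the unit disc satisfies
$$\int_{-1}^1(1-x^2)U(x)\,dx\le CU(0).\tag{3}$$
By the Riesz decomposition, it suffices to check Poisson kernels and Green functions. For a Poisson kernel with $U(0)=1$, the integrand is at most $4$.

For the Green function with pole $a$, put $A=1-|a|^2\le2U(0)$. Then
$$U(x)=\tfrac12\log\Big(1+\frac{(1-x^2)A}{|x-a|^2}\Big),\qquad 1-x^2\le4\max(A,|x-a|).$$
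Where $|x-a|\ge A$, the integrand is at most $8A$. Elsewhere it is at most $\frac12\log(1+4A^2/(x-\operatorname{Re}a)^2)$, whose integral over $\mathbb R$ is $2\pi A$. This proves (3).

Let $\Lambda(y)=\log\mathbb Ee^{y|X|}$ and let $v$ be a unit vector. The function $\Lambda(y)-\log|\varphi(zv)|$ is nonnegative and superharmonic on $|\operatorname{Im}z|<y$. Map this strip to the disc by $\tanh(\pi z/4y)$. Since $\operatorname{sech}^4s\ge e^{-4s}$ for $s\geq0$, (3) gives
$$\int_0^\infty G(rv)e^{-\pi r/y}dr\le Cy\Lambda(y),\qquad\text{so}\qquad\Gamma(r)\le Cr^{d-1}e^{\pi r/y}y\Lambda(y).$$
Assumption 2 gives $\Lambda(y)\le C+y\exp\exp(y^{1/(1+\epsilon)})$. Taking $y=(\log r)^{1+\epsilon/2}$ for large $r$, we obtain
$$\log^+\Gamma(r)\le\frac{\pi r}{(\log r)^{1+\epsilon/2}}+O(\sqrt r).$$
This implies Assumption 1. ∎

### A.3 Proof of Theorem 3

Replace $\Omega$ by a smaller multiple so that it is $\frac12$-Lipschitz. Convexity and divergence imply $\Omega(r)/\log r\to\infty$.

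For $n\ge0$, put $\rho_n=\frac12+2^{-n-1}$ and $\lambda_n=1-2^{-n-1}$. Let $\mathcal A_n$ consist of the holomorphic functions $h$ on $|\operatorname{Im}z|<\rho_n$ that are even, real on $\mathbb R$, zero at $0$, and satisfy
$$\|h\|_n=\sup_{|\operatorname{Im}z|<\rho_n}|h(z)|e^{-\lambda_n\Omega(|\operatorname{Re}z|)}<\infty.$$
These spaces increase with $n$ and the norms decrease. We call $g\in\mathcal A_n$ a *source exponent* if $e^{-g}$ is the characteristic function of a non-Gaussian law.

**Lemma 2.** Every $h\in\mathcal A_n$ is a $\|\cdot\|_{n+1}$-limit of even real polynomials vanishing at $0$.

*Proof.* It suffices to approximate by complex polynomials. We can then take the even part, take real parts of the coefficients, and remove the constant term.

Put $\lambda=\lambda_{n+1}$. On the closed strip $|\operatorname{Im}z|\le\rho_{n+1}$, both $h$ and all polynomials are $o(e^{\lambda\Omega(|\operatorname{Re}z|)})$ at infinity. Let $\mu$ be a complex measure on this strip that annihilates polynomials and has $\int e^{\lambda\Omega(|\operatorname{Re}z|)}d|\mu|<\infty$. By the Hahn–Banach theorem, it suffices to show that $\int h\,d\mu=0$.

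For real $x$, let $\Phi(x)=\int e^{ixz}d\mu(z)$. All derivatives of $\Phi$ vanish at $0$, and
$$|\Phi^{(k)}(x)|\le Ce^{|x|}2^kM_k,\qquad M_k=\sup_{r\ge1}r^ke^{-\lambda\Omega(r)}.$$
Given $r>1$, let $s\geq 0$ be a subgradient of $\lambda\Omega(e^y)$ at $y=\log r$, and take $k=\lfloor s\rfloor$. Then $M_k\le r^se^{-\lambda\Omega(r)}$, so $r^k/M_k\ge e^{\lambda\Omega(r)}/r$. By (F4), $\Phi=0$.

Fix $\delta>0$ and $\rho\in(\rho_{n+1},\rho_n)$. A contour shift gives $h(z)e^{-\delta z^2}=\int H(x)e^{ixz}dx$ on the closed strip, with $H(x)=O(e^{-\rho|x|})$. By Fubini's theorem, $\int he^{-\delta z^2}d\mu=0$. Now let $\delta\to0$ and use dominated convergence. ∎

**Lemma 3.** For every $n$ and $\eta>0$ there is $\epsilon_n(\eta)>0$ with the following property. Each $h\in\mathcal A_n$ with $\|h\|_n<\epsilon_n(\eta)$ is a difference $g^+-g^-$ of source exponents in $\mathcal A_{n+1}$ with $\|g^+\|_{n+1}+\|g^-\|_{n+1}<\eta$.

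*Proof.* Define
$$W(z)=\int_{\mathbb R}e^{\lambda_n\Omega(|s|)}\operatorname{sech}(z-s)\,ds.$$
For $|y|\le1$ we have $\operatorname{Re}\operatorname{sech}(x+iy)\ge\cos(1)\operatorname{sech}x$ and $|\operatorname{sech}(x+iy)|\le\operatorname{sech}(x)/\cos(1)$. Since $\Omega$ is $\frac12$-Lipschitz, there are $c,C>0$ such that, on $|\operatorname{Im}z|\le1$,
$$ce^{\lambda_n\Omega(|\operatorname{Re}z|)}\le\operatorname{Re}W(z)\le|W(z)|\le Ce^{\lambda_n\Omega(|\operatorname{Re}z|)}.$$

Fix $\rho_{n+1}<\kappa<\kappa'<\rho_n$. For small $a,\tau>0$ and $\|h\|_n\le c\tau$, set
$$g^-(z)=-\log\Big(1-a+\frac{a\kappa^2}{\kappa^2+z^2}\Big)+az^2+\tau\big(W(z)-W(0)\big),\qquad g^+=g^-+h.$$
Both lie in $\mathcal A_{n+1}$ and have norm $O(a+\tau)$. Fix $a$ so small that the two norms sum to less than $\eta$ for all small $\tau$.

Put $U=\tau(W-W(0))+h$. Then $\operatorname{Re}U\ge-\tau W(0)$, and therefore $|e^{-U}-1|\le C\tau e^{\Omega(|\operatorname{Re}z|)}$. Shifting the contour to $\operatorname{Im}z=\pm\kappa'$ shows that $e^{-az^2}(e^{-U}-1)$ is the Fourier transform of a real function $b$ with
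$$|b(x)|\le C_a\tau e^{-\kappa'|x|}.$$
Let $\gamma$ be the Gaussian density with transform $e^{-az^2}$, and let $\ell(x)=\frac\kappa2e^{-\kappa|x|}$. Then $e^{-g^+}$ is the Fourier transform of
$$p=(1-a)(\gamma+b)+a\,\ell*\gamma+a\,\ell*b.$$
Here $\ell*\gamma\ge c_ae^{-\kappa|x|}$, while $|b|+|\ell*b|\le C_a'\tau e^{-\kappa|x|}$.

For small $\tau$, uniformly in $h$, it follows that $p\ge\frac12ac_ae^{-\kappa|x|}$. Also $\int p=e^{-g^+(0)}=1$. Thus $p$ is a non-Gaussian density. The case $h=0$ covers $g^-$, and we take $\epsilon_n(\eta)=c\tau$. ∎

A *list of level $n$* is a finite family of triples $(\sigma_i,g_i,\theta_i)$, where $\sigma_i=\pm1$, $g_i\in\mathcal A_n$ is a source exponent, and $\theta_i\in I$. Its *cost* is $\sum_i\|g_i\|_n$, and its *sum* is the function $\sum_i\sigma_ig_i(v_{\theta_i}\cdot t)$.

**Lemma 4.** Let $g\in\mathcal A_n$, $\theta\in I$ and $\eta>0$. For every $\theta'$ close enough to $\theta$, the function $g(v_\theta\cdot t)-g(v_{\theta'}\cdot t)$ is the sum of a list of level $n+2$ that contains both signs and has cost less than $\eta$.

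*Proof.* By Lemma 2, write $g=P+h$, where $P$ is an even polynomial of degree at most $m$ with $P(0)=0$, and $\|h\|_{n+1}<\epsilon_{n+1}(\eta/3)$.

Fix distinct $\alpha_0,\dots,\alpha_m\in I$. For $k\le m$, the powers $(v_{\alpha_l}\cdot t)^k$, $0\le l\le k$, form a basis of the homogeneous polynomials of degree $k$, by the Vandermonde determinant. Hence
$$g(v_\theta\cdot t)-g(v_{\theta'}\cdot t)=h(v_\theta\cdot t)-h(v_{\theta'}\cdot t)+\sum_{l=0}^mP_l(v_{\alpha_l}\cdot t).$$
Here the $P_l$ are even polynomials of degree at most $m$ vanishing at $0$, whose coefficients tend to zero as $\theta'\to\theta$. For $\theta'$ close enough to $\theta$, each has $\|P_l\|_{n+1}<\epsilon_{n+1}(\eta/(3m+3))$. Apply Lemma 3 to every term. ∎

*Proof of Theorem 3.* Let $g_0(z)=\log(1+z^2/4)$, the exponent of a Laplace law. Fix $\beta_0\in I$ and start from the list $\mathcal L_0=\{(+1,g_0,\beta_0)\}$.

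Given a list $\mathcal L_n$ of level $2n$, apply Lemma 4 to each entry. Choose the new angles to differ from each other, from $\beta_0$, and from all new angles chosen earlier. Let $\mathcal L_n'$ be $\mathcal L_n$ with its angles replaced by the new ones. We obtain a list $\mathcal L_{n+1}$ of level $2n+2$ and cost less than $2^{-n}$ such that
$$\operatorname{sum}(\mathcal L_n)=\operatorname{sum}(\mathcal L_n')+\operatorname{sum}(\mathcal L_{n+1}).$$
The last term is at most $2^{-n}e^{\Omega(|t|)}$ in absolute value.

Enumerate the entries of all the lists $\mathcal L_n'$ as $(\sigma_i,g_i,\beta_i)$, $i\ge1$. Their costs are summable, so
$$\sum_{i\geq0}\ \sup_{|\operatorname{Im}z|<1/2}|g_i(z)|e^{-\Omega(|\operatorname{Re}z|)}<\infty.\tag{4}$$
Telescoping gives
$$g_0(v_{\beta_0}\cdot t)+\sum_{\sigma_i=-1}g_i(v_{\beta_i}\cdot t)=\sum_{\sigma_i=+1}g_i(v_{\beta_i}\cdot t).$$
Both sums are infinite, and all the angles are distinct.

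For each side, take independent sources with characteristic functions $e^{-g_i}$. By (4), the characteristic functions of the partial sums converge locally uniformly. The two series thus converge in law, and hence almost surely by Lévy's equivalence theorem. They have the same law, which lies in $\mathcal P_\Omega$. Finally, (F2), (4) and Fatou's lemma give $\mathbb Ee^{y\cdot X}<\infty$ for $|y|<\frac12$. ∎

### A.4 Proof of Theorem 4

**Weights.** Put $\Omega(r)=\log^+\Gamma(r+1)+\sqrt r$. This function is nondecreasing and $\int_1^\infty\Omega(r)r^{-2}dr<\infty$. Summing over unit shells gives
$$\int G(t)e^{-\Omega(|t|)}dt<\infty.\tag{5}$$
Also $\Omega(r)=o(r)$, since $\Omega(r)/r\le\int_r^\infty\Omega(s)s^{-2}ds$.

For $\lambda\ge1$, let $w_\lambda(u)=\exp\big(\lambda\Omega(\lambda(1+|u|))\big)$. Then $1/w_1$ is integrable, and
$$w_\lambda^2\le w_{2\lambda},\qquad w_\lambda(cu)\le w_{\lambda\max(1,|c|)}(u),\qquad w_\lambda\Big(\sum_{i=1}^ku_i\Big)\le\prod_{i=1}^kw_{k\lambda}(u_i).\tag{6}$$
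Call $\psi$ *rapid* if $w_\lambda\psi$ is bounded for every $\lambda$. By (6), translates and dilates of rapid functions are rapid.

**The kernel.** Choose constants $c_k$ so large that
$$\tilde\Omega(r)=\sum_{k\geq1}\big(k\Omega(k(1+r))-c_k\big)_+$$
has $\int_1^\infty\tilde\Omega(r)r^{-2}dr<\infty$. By (F3), there is a nonzero rapid function $K_0$ with spectrum in $[-\frac14,\frac14]$. After a translation and normalization, $K_0(0)=1$. Put
$$K(u)=K_0(u)\frac{\sin(u/2)}{\pi u}.$$
Then $K$ is rapid, $\hat K=1$ on $[-\frac14,\frac14]$, and $\hat K=0$ outside $[-1,1]$.

The function $K(z)e^{iz}$ is bounded and holomorphic in the upper half-plane. The real half-line that starts at $x$ and points away from the origin has harmonic measure $\frac12$ at $x+iy$. On that half-line, $|K|\le C/w_{2\lambda}(x)$. The two-constants theorem, and the same argument in the lower half-plane, give
$$|K(x+iy)|\le C_\lambda e^{|y|}/w_\lambda(x).\tag{7}$$

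**Comparing two structures.** Suppose a line $\mathbb Re_0$ belongs to the direction set of one structure but not to that of a second. List all lines used by either structure as $\mathbb Re_0,\mathbb Re_1,\dots$, with pairwise nonparallel unit vectors $e_i$. Let $q_i$ be the sum of the first structure's exponents on $\mathbb Re_i$, minus that of the second. By (1), for almost every $t$,
$$\sum_iq_i(e_i\cdot t)=0,\qquad\sum_i|q_i(e_i\cdot t)|\le2G(t).\tag{8}$$
Integrate the $i$th term against $e^{-\Omega(|t|)}$ over the tube of radius $1$ around $\mathbb Re_i$. By (5),
$$\sum_i\int\frac{|q_i(u)|}{w_1(u)}\,du<\infty.\tag{9}$$

**The intervention.** Choose coordinates in which $e_0=(1,0,\dots,0)$. Let $\psi$ be rapid, with $\hat\psi=0$ on $(-\alpha,\alpha)$ for some $\alpha>0$. Define
$$\psi_M(t)=\psi(t_1)\prod_{k=2}^d\frac1MK\Big(\frac{t_k}M\Big).$$
By (6), $|\psi_M(t)|\le C_Me^{-\Omega(|t|)}$, so (8) can be integrated against $\psi_M$ term by term. This gives
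$$\sum_i\int q_i(u)R_{i,M}(u)\,du=0,\qquad\hat R_{i,M}(x)=\hat\psi(e_{i1}x)\prod_{k=2}^d\hat K(Me_{ik}x),$$
where $R_{i,M}$ is the density of the image of $\psi_M(t)\,dt$ under $t\mapsto e_i\cdot t$.

We have $R_{0,M}=\psi$ for every $M$. If $R_{i,M}\ne0$, the supports of the Fourier transforms force
$$M|e_{ik}|\le1/\alpha\qquad(2\le k\le d).$$
Hence, for each $i\ne0$, $R_{i,M}=0$ once $M$ is large.

It remains to bound the nonzero $R_{i,M}$ uniformly. If $M\ge2\sqrt d/\alpha$ and $R_{i,M}\ne0$, then $|e_{i1}|\ge\frac12$ and
$$R_{i,M}(u)=\frac1{|e_{i1}|}\int\psi\Big(\frac{u-\sum_{k\ge2}Me_{ik}s_k}{e_{i1}}\Big)\prod_{k\ge2}K(s_k)\,ds.$$
With $\lambda=d\max(1,1/\alpha)$, (6) gives
$$w_1|R_{i,M}|\le2\|w_\lambda\psi\|_\infty\|w_\lambda K\|_1^{d-1}.$$
By (9) and dominated convergence, letting $M\to\infty$ yields
$$\int q_0\psi=0.\tag{10}$$

**The isolated sources are Gaussian.** For $\epsilon>0$, put $K_\epsilon(z)=\epsilon K(\epsilon z)$ and $Q_\epsilon(z)=\int q_0(u)K_\epsilon(z-u)\,du$. By (6), (7) and (9), $Q_\epsilon$ is entire and
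$$|Q_\epsilon(x+iy)|\le C_\epsilon e^{\epsilon|y|}w_2(x).$$
Applying (10) to $\psi(u)=K_\epsilon(x-u)-K_{\epsilon'}(x-u)$ shows that $Q=Q_\epsilon$ does not depend on $\epsilon$. Since $\epsilon$ can be arbitrarily small and $\Omega(r)=o(r)$, we get $\log^+\max_{|z|\le r}|Q|=o(r)$.

As $\epsilon\to\infty$, $K_\epsilon$ is an approximate identity. For $\epsilon\geq1$ and $|x-u|\ge1$, (6) gives
$$|K_\epsilon(x-u)|\le\frac{C\epsilon\,w_2(x)}{w_2(\epsilon)\,w_1(u)},$$
so the distant part of $q_0$ contributes nothing in the limit. Thus $Q_\epsilon\to q_0$ locally in $L^1$, and $q_0=Q$ almost everywhere.

The second structure has only Gaussian sources on $\mathbb Re_0$, with total exponent $cu^2$. The sum of the symmetrized sources of the first structure on this line therefore has characteristic function $e^{-2Q(u)-2cu^2}$. This holds almost everywhere, and hence everywhere by continuity. By (F2) and Lemma 1, that sum is Gaussian. By (F1), so is every source on the line, which is a contradiction. ∎

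### A.5 Proof of Theorem 5

Let $\mathcal N$ be a finite direction set of $X$, and let $\mathcal N'$ be any other. It suffices to prove $\mathcal N'\subset\mathcal N$, because $\mathcal N'$ is then finite and the roles can be exchanged.

Suppose some line lies in $\mathcal N'\setminus\mathcal N$. A generic linear map to $\mathbb R^2$ keeps it distinct from the lines of $\mathcal N$, so we may assume $d=2$. Adding unused lines to $\mathcal N$ if necessary, let $n_1,\dots,n_m$, with $m\ge2$, be unit normals to its lines.

Let $v_j$ run over the vectors of the second structure that lie on none of these lines, and let $X_j$ be their symmetrized sources. By (F1), it suffices to show that every $X_j$ is Gaussian. Write
$$a_{jk}=n_k\cdot v_j\ne0,\qquad a_j^p=\prod_{k=1}^ma_{jk}^{p_k},$$
and let $\kappa_n$ denote the $n$th cumulant.

**Lemma 5.** For integers $p_1,\dots,p_m\ge2$ with sum $n$,
$$\sum_j|a_j^p|\,\mathbb E|X_j|^n<\infty,\qquad\sum_ja_j^p\,\kappa_n(X_j)=0.$$

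*Proof.* Near $t=0$, both expansions (1) converge absolutely. For each $k$, apply $p_k$ times the central difference with steps $\pm s_kn_k$, and evaluate at $0$. Here $s\in[0,h]^m$, and $h\le1$ is small. This removes all terms on the $m$ lines and all quadratic terms.

Let $\mu_j$ be the law of $X_j$. Expanding the logarithm of its characteristic function around $1$, we obtain $\sum_jN_j=0$, where
$$N_j=\sum_{r\ge1}\frac{(-1)^{r-1}}r\int F_j\,d(\mu_j-\delta_0)^{*r},\qquad F_j(x)=\prod_k\sin^{p_k}(s_ka_{jk}x).$$
Define
$$V_j(x)=\prod_k\min\big(1,h|a_{jk}|(1+|x|)\big)^{p_k},$$
$$\epsilon_j=\mathbb E\min(1,X_j^2),\qquad B_j=\mathbb E\big[\min(1,X_j^2)V_j(X_j)\big].$$
By (2), rescaling $X$ makes $\epsilon_*=\sup_j\epsilon_j$ as small as we wish.

The product rule gives $|F_j^{(r)}|\le n^rV_j$ for every $r\geq0$. Since $\mu_j$ is symmetric, convolution with $\mu_j-\delta_0$ averages the second difference
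$$\tfrac12F(y+x)+\tfrac12F(y-x)-F(y)$$
over $x\sim\mu_j$. We bound this difference through $F''$ when $|x|\le1$, and directly otherwise. Using $V_j(\sum_{i\le r}|x_i|)\le r^n\sum_iV_j(x_i)$, we get
$$\Big|\int F_j\,d(\mu_j-\delta_0)^{*r}\Big|\le n^{2r}r^{n+1}\epsilon_j^{r-1}B_j.$$
For small $\epsilon_*$, with $C$ depending only on $n$, it follows that
$$|N_j-\mathbb EF_j(X_j)|\le C\epsilon_*B_j,\qquad|N_j|\le CB_j.$$
Splitting at $|X_j|=1$ gives $B_j\le2^n(h^n\epsilon_j+b_j)$, where
$$b_j=\mathbb E\prod_k\min(1,h|a_{jk}X_j|)^{p_k}\le\epsilon_j.$$

Suppose first that all $p_k$ are even. Then $F_j\ge0$, and the average of $\mathbb EF_j(X_j)$ over $s\in[0,h]^m$ is at least $c_pb_j$ for some $c_p>0$. Hence
$$c_p\sum_jb_j\le C2^n\epsilon_*\Big(h^n\sum_j\epsilon_j+\sum_jb_j\Big).$$
For small $\epsilon_*$, this gives $\sum_jb_j=O(h^n)$. Fatou's lemma then gives the first claim. For general $p$, round the entries down and up to even numbers and apply Cauchy–Schwarz.

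Finally, take every $s_k=h$ and let $h\to0$. Then $N_j/h^n\to a_j^p\kappa_n(X_j)$, and $|N_j|/h^n\le C'(\epsilon_j+|a_j^p|\mathbb E|X_j|^n)$. Dominated convergence gives the second claim. ∎

**Lemma 6.** Let $N\ge2$ be even, and let $T$ have all moments. If $\kappa_{Nr}(T)=0$ for all $r\ge1$, then $\mathbb Ee^{\theta|T|}<\infty$ for some $\theta>0$.

*Proof.* The product of the $N$ rotations of the formal moment series of $T$ by the $N$th roots of unity equals $1$. Put $t_k=\mathbb E|T|^k/k!$. For positive multiples $k$ of $N$, comparing coefficients gives
$$Nt_k\le\sum_{k_1+\dots+k_N=k,\ \text{all }k_i<k}t_{k_1}\cdots t_{k_N}.\tag{11}$$
Fix $A\geq1$ and suppose that $(Ak^2t_k)^{1/k}$ is unbounded over these $k$. Choose $k$ at which it takes a large record value $\rho$. We claim that
$$t_i\le\frac{2^{N+2}\rho^i}{Ai^2}\qquad(1\le i\le k).$$
For $i<N$, this holds because $\rho$ is large. For $i\ge N$, it follows from Hölder's inequality between the adjacent multiples $i_0$ and $i_0+N$ of $N$, using $(i_0+N)!/i_0!\le(2i_0)^N$.

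Every term of (11) has at least two nonzero indices. Also, over positive indices,
$$\sum_{k_1+\dots+k_r=k}\ \prod_ik_i^{-2}\le r^32^{r-1}k^{-2}.$$
Hence $t_k\le C_N\rho^k/(A^2k^2)$. For $A>C_N$, this contradicts $t_k=\rho^k/(Ak^2)$. So $t_k^{1/k}$ is bounded along the multiples of $N$, and hence for all $k$ by Hölder's inequality. ∎

**Step 1: Normalization.** Let all $p_k\geq2$ be even, with sum $N$. By (2), Lemma 5 and Rosenthal's inequality, the series
$$T_p=\sum_j|a_j^p|^{1/N}X_j$$
converges in every $L^r$, $r<\infty$. By Lemma 5, its cumulants of order divisible by $N$ vanish. By Lemma 6, it has an exponential moment.

Put
$$D(v)=\prod_k(n_k\cdot v),\qquad c_j=|D(v_j)|^{1/m},\qquad Y_j=c_jX_j,\qquad u_j=v_j/c_j,$$
so that $|D(u_j)|=1$. Lemma 5 extends by linearity to all homogeneous polynomials divisible by $D^2$. Let $P$ be homogeneous of even degree $k$. Applying the lemma to $PD^{2r}$ gives
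$$\sum_jP(u_j)\,\kappa_{k+2mr}(Y_j)=0\qquad(r\ge1).\tag{12}$$

Next consider the indices $j$ for which $|a_{ji}|$ is smallest at $i=i_0$. For these, the other $|a_{ji}|$ are bounded away from zero. Take $p_{i_0}=2$ and all other $p_i=4$. The coefficient of $X_j$ in $T_p$ is then comparable to $c_j|u_j|^\eta$, where $\eta=(m-1)/(2m-1)>0$.

Doing this for each $i_0$, we find $\theta_0>0$ such that, with $\rho_j=\theta_0|u_j|^\eta$, the numbers $\tau_j=\mathbb E\cosh(\rho_jY_j)-1$ are summable. The function $\mathcal M_j(z)=\mathbb Ee^{zY_j}$ satisfies $|\mathcal M_j-1|\le\tau_j$ on $|z|\le\rho_j$. Cauchy's estimate for its logarithm gives
$$|\kappa_n(Y_j)|/n!\le2\tau_j\rho_j^{-n}\qquad\text{whenever }\tau_j\le\tfrac12.\tag{13}$$

**Step 2: The extreme tilt.** Let $T=\sum_jY_j=T_{(2,\dots,2)}$ and $R=\sup\{\theta:\mathbb Ee^{\theta T}<\infty\}>0$. On the strip $|\operatorname{Re}z|<R$,
$$\mathcal M(z):=\mathbb Ee^{zT}=\prod_j\mathcal M_j(z).$$
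On each compact subset of the strip, $|\mathcal M_j(z)-1|\le C(\mathcal M_j(\theta')-1)$ for some $\theta'<R$, and this bound is summable.

Put $\omega=e^{i\pi/m}$. Since $\mathcal M$ is even and $\kappa_{2mr}(T)=0$ for $r\geq1$,
$$\prod_{l=0}^{m-1}\mathcal M(\omega^lz)=1\qquad(|z|<R).\tag{14}$$
In particular, $\Psi_j=\log\mathcal M_j$ is holomorphic on this disc.

Suppose $R<\infty$. The points $R\omega^l$, $1\le l\le m-1$, lie inside the strip. If $\mathcal M$ vanished at none of them, (14) would continue $\mathcal M$ across $R$, contrary to (F2). So the set $F$ of indices $j$ for which $\mathcal M_j$ vanishes at one of these points is nonempty. It is finite, because the product converges.

Fix $u=u_{j_0}$ with $j_0\in F$. Let $\nu_l$ be the total order of the zeros at $R\omega^l$ of those $\mathcal M_j$ with $u_j=\pm u$. Then $\sum_l\nu_l>0$.

**Step 3: Filtering the other directions.** Let $P\ge0$ be homogeneous of even degree $k$, positive at $u$, and zero on the other lines that occur in $F$. Such a polynomial exists for every large even $k$: take a squared product of linear forms and multiply it by a power of $|v|^2$.

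Let $J_0=\{j:|u_j|\le B\}$, where $B$ is so large that $\tau_j\le\frac12$ and $\rho_j\ge2R$ for $j\notin J_0$. Then $F\subset J_0$. On $|z|<R$, define
$$\Phi(z)=\sum_{j\in J_0}P(u_j)\sum_{l=0}^{m-1}\omega^{-kl}\Psi_j(\omega^lz).$$
Its $n$th Taylor coefficient vanishes unless $n\equiv k\pmod{2m}$. For large such $n$, (12) shows that the coefficient equals
$$-m\sum_{j\notin J_0}P(u_j)\kappa_n(Y_j)/n!.$$
This is $O((2R)^{-n})$ by (13), because $P(u_j)=O(\rho_j^{k/\eta})$. Hence $\Phi(\theta)$ stays bounded as $\theta\uparrow R$.

Among the terms with $l\ge1$, those with $j\notin F$ have a bounded sum. Each zero of order $\nu$ contributes $\nu\log(R-\theta)+O(1)$ to the corresponding $\Psi_j(\omega^l\theta)$. Therefore
$$\sum_{j\in J_0}P(u_j)\Psi_j(\theta)=P(u)\Big(\sum_{l=1}^{m-1}\omega^{-kl}\nu_l\Big)\log\frac1{R-\theta}+O(1).$$
The left side is nonnegative, since $\mathcal M_j(\theta)\ge1$. Thus $\operatorname{Re}\sum_l\omega^{-kl}\nu_l\ge0$ for every large even $k$.

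These quantities sum to zero over $m$ consecutive even values of $k$. But the one with $k$ divisible by $2m$ equals $\sum_l\nu_l>0$. This contradiction shows that $R=\infty$.

**Step 4: Growth.** Now $\Psi=\log\mathcal M$ is entire. By (14),
$$\Psi(r)=-\sum_{l=1}^{m-1}\operatorname{Re}\Psi(\omega^lr)\qquad(r>0).$$
Put $\beta=(1+\cos(\pi/m))/2<1$. The function $\Psi(\beta r)-\operatorname{Re}\Psi(z)$ is nonnegative and harmonic on $|\operatorname{Re}z|<\beta r$, and it equals $\Psi(\beta r)\geq0$ at $z=0$. Harnack's inequality gives
$$-\operatorname{Re}\Psi(\omega^lr)\le C\Psi(\beta r)\qquad(1\le l\le m-1),$$
where $C$ does not depend on $r$, by scaling. Hence $\Psi(r)\le Cm\Psi(\beta r)$, so $\Psi(r)$ grows at most polynomially.

Since $\operatorname{Re}\Psi(z)\le\Psi(|z|)$, the Borel–Carathéodory inequality shows that $\Psi$ is a polynomial. By Lemma 1, $T$ is Gaussian. By (F1), so is every $X_j$. ∎
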